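# The Sample Complexity of Locating Changes in Conservation-Law Networks with Unknown Injections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Power grids, pipe networks and consensus systems are governed by balance equations, which determine node potentials from injected flows. Differential analysis asks where such a network has changed, given potentials sampled before and after the change. The existing sample complexity bound needs known injection covariances and an irrepresentability condition, and it grows linearly with the number $p$ of nodes. We treat the case in which both networks and the injection distribution are unknown. The injections may be arbitrarily correlated, but their distribution must be nondegenerate, satisfy a tail condition, and be the same in both periods.

One changed line of any Laplacian network can be located from $O(\log p/(x\rho)^2)$ samples, where $|x|\le 1$ is the relative size of the change and $\rho$ is the electrical separation of the line from other node pairs. This order is minimax optimal even when the original network and the injection distribution are known. For two changed lines, localization can be impossible with any amount of data. Such instances are exceptional. If the sizes of $k$ changes have bounded densities, then for every positive definite network matrix their endpoints can be recovered from $\mathrm{poly}(k)\log p$ samples. The constant depends on the density bound, the error probability and a local nondegeneracy parameter, and the running time is polynomial for well-conditioned systems. We also show that one changed line is identifiable in nonlinear monotone networks whose injections have full support.

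## 1 Introduction

Consider a network on the nodes $\{0,1,\dots,p\}$, where node $0$ is a reference held at potential zero. Injected flows $X\in\mathbb R^p$ and node potentials $Y\in\mathbb R^p$ satisfy the *balance equation* $BY=X$, where $B$ is the reduced Laplacian. In *differential network analysis* one observes potentials from two networks $B_1,B_2$ and wants to know where they differ.

Rayas, Anguluri, Cheng and Dasarathy [2] posed this problem, following work on learning a single network [3]. They proposed a version of the D-trace estimator of [4] built from matrix square roots. Cheng, Rayas, Anguluri and Dasarathy [1] state a sample complexity of order $pd^2\log p$ for it under an irrepresentability condition, where $d$ is the degree of the change. They ask whether the factor $p$ can be removed.

That estimator needs the injection covariances. This is a strong requirement, because injections are not observed, and [2, Remark 1] offers only an approximate remedy for nearly diagonal covariances. The closest result without it is due to Deka, Talukdar, Chertkov and Salapaka [5, Theorem 5]. In a linearized AC model, they locate one changed line from the diagonal of the inverse covariance matrix. Their guarantee is asymptotic and needs uncorrelated or weakly correlated injections. Related outage detectors rely on Gaussian models of voltage increments [6, 7].

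In this paper the injection distribution is common to the two periods but unknown. A single sample then says nothing about the network, since any $B$ is explained by the injections $BY$. We show that the *location of a change* can nevertheless be learned from logarithmically many samples. Under nondegeneracy and tail conditions on the injections, the results are as follows.

- One changed line in any Laplacian network can be located at the minimax rate (Theorem 1). In nonlinear monotone networks with fully supported injections, it is the pair whose mean absolute potential drop changes most (Theorem 2).
- Two changed lines cannot always be located (Theorem 3).
- When the sizes of $k$ changes have bounded densities, their endpoints can be found from $\mathrm{poly}(k)\log p$ samples, with constants governed by a local nondegeneracy parameter. So can each changed line that touches neither another changed line nor the reference node (Theorem 4). The network matrix may be dense and have entries of both signs. For well-conditioned systems the procedure can be made to run in polynomial time (Theorem 5).

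None of these results assumes irrepresentability or sparsity of the individual networks. They remove the factor $p$ for localization in the stated settings, using new estimators. They make no claim about the estimator of [1, 2].

The single-line results rest on the classical maximum principle [8]. For several lines we search for regressions whose residual variance is unchanged, an idea from invariance-based causal inference [9, 10]. Randomizing only the sizes of the changes is a form of smoothed analysis [11]. The main new steps are a rigidity lemma for pairs of potential drops (Lemma 3) and a three-point argument that excludes all false explanations at once, without a union bound over them (Lemma 6).

## 2 Preliminaries and Background

Let $p\ge2$, let $e_1,\dots,e_p$ be the standard basis, and put $e_0=0$. For a pair $f=\{i,j\}$ of nodes, with a fixed orientation, let $b_f=e_i-e_j$. A *Laplacian* is a matrix $\sum_f w_fb_fb_f^\top$ with $w_f\ge0$, in which the pairs with $w_f>0$ form a connected graph. It is positive definite.

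Let $B_1,B_2$ be positive definite, and write
$$B_2=B_1+\sum_{\ell\in F}\delta_\ell b_\ell b_\ell^\top,\qquad R_\ell=b_\ell^\top B_1^{-1}b_\ell,\qquad x_\ell=\delta_\ell R_\ell .$$
Here $F$ is the set of changed lines, and $S\subseteq[p]$ denotes the set of their endpoints other than $0$. For a Laplacian, $R_\ell$ is the effective resistance across $\ell$, so $x_\ell$ is the relative size of the change.

The injection vector $X$ has an unknown second-moment matrix $\Omega=\mathbb E XX^\top\succ0$. Its mean need not vanish. We observe $n$ independent copies of $Y=B_1^{-1}X$ and, independently, $n$ copies of $Y'=B_2^{-1}X$. Multiplying $B_1,B_2,X$ by a common constant does not affect the data, so the numbers $\delta_\ell$ are not identifiable. Our targets are $F$ and $S$.

Let $\Sigma,\Sigma'$ be the second-moment matrices of $Y,Y'$, and let $\Sigma_A$ be the principal submatrix on $A\subseteq[p]$. We write $\Sigma_A^{-1}$ for $(\Sigma_A)^{-1}$. The potential drop across $f$ is $Z_f=b_f^\top Y$, and $\|Z\|=(\mathbb EZ^2)^{1/2}$. For $i\in A$, put
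$$\pi_i(A)=(\Sigma_A^{-1})_{ii}.$$
This is the reciprocal of the mean squared residual when $Y_i$ is regressed on $Y_{A\setminus\{i\}}$. Primes refer to the second network, and hats denote estimates.

For positive definite matrices or positive numbers, write $M\approx_\gamma N$ if $e^{-\gamma}N\preceq M\preceq e^\gamma N$. Tolerances add along chains. The relation is preserved by full-rank congruences, inverses and Schur complements. Both estimators below use a tolerance $\gamma$.

**Estimator for one line.** Let $C_{fg}$ be the second-moment matrix of $(Z_f,Z_g)$, and set
$$M(\mu,\vartheta)=\begin{pmatrix}\mu&0\\(\mu-1)\vartheta&1\end{pmatrix}.$$
Say that $f$ *explains* $g$ if there are $\mu>0$ and $|\vartheta|\le1$ such that
$$\widehat C'_{fg}\approx_{2\gamma}M(\mu,\vartheta)\,\widehat C_{fg}\,M(\mu,\vartheta)^\top. \tag{1}$$
Let $\widehat\ell$ be any pair that explains all other pairs. Finding it takes $O(p^4)$ feasibility problems in two real unknowns.

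**Estimator for at most $k$ lines.** Define
$$\widehat S=\Big\{i:\ \min_{\substack{U\subseteq[p]\setminus\{i\}\\|U|\le2k}}\ \max_{\substack{A\supseteq U\cup\{i\}\\|A|\le8k}}\Big|\log\frac{\widehat\pi_i'(A)}{\widehat\pi_i(A)}\Big|>2\gamma\Big\}. \tag{2}$$
Let $\widehat F$ consist of the pairs $\{i,j\}\subseteq\widehat S$ for which $y=e_i+e_j$ satisfies
$$y^\top\widehat\Sigma_{\widehat S}^{-1}y\ \approx_{2\gamma}\ y^\top(\widehat\Sigma'_{\widehat S})^{-1}y. \tag{3}$$
Direct evaluation examines $p^{O(k)}$ sets.

## 3 Tail Condition

The estimators need only small principal submatrices, to relative accuracy. We use either of two conditions on the injections.

**Definition 1.** The vector $X$ is *sub-Gaussian* with constant $K$ if $\|v^\top X\|_{\psi_2}\le K\|v^\top X\|$ for all $v$. It has *polynomial tails* with constant $K$ if $\|v^\top X\|_{L^4}\le K\|v^\top X\|$ for all $v$.

Both conditions pass to $Y$ and $Y'$. All Gaussian vectors satisfy them with an absolute constant, whatever their covariance. A bound on $K$ is the only information about $X$ that estimators (1)–(3) use.

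Fix $\eta\ge1$. With $C_K$ a sufficiently large constant depending on $K$, define
$$\gamma_m=C_K\sqrt{\frac{\eta\,m\log p}{n}}\quad\text{(sub-Gaussian)},\qquad \gamma_m=C_K\sqrt{\frac{\eta\,m^3\log p}{n}}\quad\text{(polynomial tails)}.$$

**Lemma 1 (Control of noise).** If $\gamma_m\le1$, there are estimates such that, with probability at least $1-p^{-\eta}$,
$$\widehat\Sigma_A\approx_{\gamma_m}\Sigma_A\quad\text{and}\quad\widehat\Sigma'_A\approx_{\gamma_m}\Sigma'_A\qquad\text{whenever }|A|\le m. \tag{4}$$
In the sub-Gaussian case these are the sample second-moment matrices.

*Proof.* There are at most $p^m$ nonempty sets $A$. Fix one, and let $\xi=\Sigma_A^{-1/2}Y_A$.

In the sub-Gaussian case, [12, Theorem 5.39] shows that the sample second-moment matrix of $\xi$ is within $\gamma_m/2$ of $I$ in operator norm, except with probability $p^{-m-\eta}/2$.

For polynomial tails we use the metric median of [13]. Split the sample into $N=\lceil C\eta m\log p\rceil$ blocks of size $\lfloor n/N\rfloor$. Since $\mathbb E|\xi|^4\le K^4m^2$, Markov's inequality for the squared Frobenius error shows that each block estimate is $\approx_{\gamma_m/3}\Sigma_A$ with probability at least $3/4$. More than half of the blocks have this property, except with probability $e^{-N/8}$. Choose a block estimate that is $\approx_{2\gamma_m/3}$ to more than half of all block estimates. It is then $\approx_{\gamma_m}\Sigma_A$.

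A union bound over $A$ and the two samples finishes both cases. □

## 4 Statement of Main Results

### 4.1 One changed line

Let $F=\{\ell\}$ and $x=x_\ell\ne0$. Define the transfer factors $\theta_f=b_f^\top B_1^{-1}b_\ell/R_\ell$ and the *electrical distance*
$$\operatorname{dist}(\ell,f)=\min_{\sigma=\pm1}\Big\{1-\sigma\theta_f+\frac{\|Z_\ell-\sigma Z_f\|}{\|Z_\ell\|}\Big\}.$$
For Laplacians, $|\theta_f|\le1$ by Lemma 2 below. The distance is small only if $f$ has almost the same drop as $\ell$ and responds to the change in almost the same way. It is positive for $f\ne\ell$, because $\Omega\succ0$.

**Theorem 1.** Let $B_1,B_2$ be Laplacians that differ in one line $\ell$, and let $X$ satisfy either tail condition.

(a) If $\gamma=\gamma_4\le\min(1,|x|)/100$, then with probability at least $1-p^{-\eta}$ the estimate $\widehat\ell$ exists and
$$\operatorname{dist}(\ell,\widehat\ell)\le 70\,\gamma_4/|x|.$$
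In particular, suppose that $|x|\le1$ and $\operatorname{dist}(\ell,f)\ge\rho$ for all $f\ne\ell$, where $\rho\le1$. Then $n\ge C'_K\eta\log p/(x\rho)^2$ samples give $\widehat\ell=\ell$ with this probability.

(b) Let $p\ge16$, $0<x\le1$ and $0<\rho\le1/2$. If $n\le\log p/(4x^2\rho^2)$, every estimator fails with probability at least $1/2$ on some Gaussian instance with these parameters. This remains true when $B_1$, $\Omega$ and $x$ are known.

The change may be an addition, a change of weight, or an outage that leaves the network connected.

Identifiability of one line does not depend on linearity. In a *monotone network*, each line $f$ of a connected graph has a flow function $\phi_f$, which is an increasing bijection of $\mathbb R$ with $\phi_f(0)=0$. Other pairs have $\phi_f=0$. The balance equation is $X=\sum_fb_f\phi_f(Z_f)$. This includes the power laws used for water and gas pipes.

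**Theorem 2.** Let two monotone networks $(\phi_f)$ and $(\psi_f)$ differ only at $\ell$. Assume that $|\psi_\ell(z)|<|\phi_\ell(z)|$ for all $z\neq0$, or that the reverse inequality holds for all $z\ne0$. Let their common injection distribution have full support, and let the potentials be integrable. Put $D_f=\mathbb E|Z'_f|-\mathbb E|Z_f|$. Then
$$g:=|D_\ell|-\max_{f\ne\ell}|D_f|>0 .$$
If all drops have $\psi_2$-norm at most $\nu$ and $n\ge C\eta(\nu/g)^2\log p$, the pair maximizing the empirical $|D_f|$ is $\ell$ with probability at least $1-p^{-\eta}$.

### 4.2 Several changed lines

Theorem 1 has no worst-case analogue for two lines.

**Theorem 3.** For $p=4$ there are two Laplacian systems, each with nondegenerate Gaussian injections and two weakened lines, that have the same law of $Y$ and the same law of $Y'$. One has $S=\{1,2\}$ and the other has $S=\{3,4\}$.

We therefore allow the sizes of the changes to be random. The matrix $B_1$, the set $F$ and the law of $X$ remain arbitrary and fixed.

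**Assumption 1.** The matrix $B_2$ is almost surely positive definite. Each $x_\ell$, conditionally on the others, has a density bounded by $1/a$.

For example, the $x_\ell$ may be independent and uniform on intervals of length $a$. For outages that leave the network connected, take $B_1$ to be the surviving network. The assumption then concerns the conductances of the lost lines.

**Assumption 2.** For every $\ell\in F$, every endpoint $i\ne0$ of $\ell$, and every $A\ni i$ with $|A|\le8k$, we have $\pi_i(A)\|Z_\ell\|^2\le\beta^{-2}$.

Thus a few other potentials cannot predict an endpoint to within much less than the drop across its line. This always holds for some $\beta>0$. Since $\lambda_{\min}(\Sigma)\ge\lambda_{\min}(\Omega)/\|B_1\|_{op}^2$, one may take
$$\beta=\frac{\lambda_{\min}(\Omega)^{1/2}}{\|B_1\|_{op}\max_{\ell\in F}\|Z_\ell\|}. \tag{5}$$
The same expression is a lower bound for $\operatorname{dist}(\ell,f)$, $f\neq \ell$, in Theorem 1. For Laplacians it is bounded below whenever the weighted degrees and the drops on the changed lines are bounded above and $\lambda_{\min}(\Omega)$ is bounded below.

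**Theorem 4.** Let $B_1,B_2$ be positive definite with $|F|\le k$, and let $X$ satisfy either tail condition. Use (2) and (3) with $\gamma=\gamma_{8k}\le1/8$.

(a) For any sizes of the changes, $\widehat S\subseteq S$ with probability at least $1-p^{-\eta}$.

Under Assumptions 1 and 2, put $\varepsilon_n=6\sqrt\gamma/(a\beta)$. The following probabilities are over the sizes and the samples.

(b) Each $i\in S$ is missed with probability at most $p^{-\eta}+\varepsilon_n$, and $\mathbb P(\widehat S\ne S)\le p^{-\eta}+2k\varepsilon_n$.

(c) With probability at least $1-p^{-\eta}-4k^2\varepsilon_n$, we have $\widehat S=S$ and $\widehat F\subseteq F$, and $\widehat F$ contains every changed line that avoids node $0$ and shares no endpoint with another changed line.

**Corollary 1.** Let $X$ be sub-Gaussian, let Assumptions 1 and 2 hold, and let $a,\beta,\varepsilon\le1$. Put $n_0=C'_K\eta\,(a\beta\varepsilon)^{-4}\log p$. With error probability at most $p^{-\eta}+\varepsilon$:

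- $kn_0$ samples find any given endpoint;
- $k^5n_0$ samples recover $S$;
- $k^9n_0$ samples recover $F$, if $F$ is a matching on $[p]$.

*Proof.* Substitute the value of $\gamma_{8k}$ in Theorem 4. □

The resulting rate $n^{-1/4}/a$ cannot be improved by any estimator that controls false alarms.

**Proposition 1.** Let $p\ge2k$. Suppose an estimator satisfies $\mathbb P(\widehat S\subseteq S)\ge0.9$ on all positive definite Gaussian instances with $k$ changed lines. Then there is an instance satisfying Assumptions 1 and 2 with $\beta^2=3/4$ on which each endpoint is missed with probability at least $c\min(1,n^{-1/4}/a)$, and
$$\mathbb P(\widehat S\ne S)\ge c\min(1,kn^{-1/4}/a).$$
Here $c>0$ is an absolute constant.

Finally, exhaustive search is unnecessary for well-conditioned systems.

**Theorem 5.** Let $X$ be sub-Gaussian, let $|F|\le k$, and let Assumption 1 hold. Suppose the eigenvalues of $B_1,B_2,\Omega$ always lie in $[1/\kappa,\kappa]$, and let $a,\varepsilon\le1$. Given $k,a,\varepsilon,\kappa,K$, an algorithm running in time polynomial in $n$ and $p$ attains the conclusion of Theorem 4(c) with probability at least $1-p^{-\eta}-\varepsilon$, provided
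$$n\ge C_{K,\kappa}\,\eta\,k^{19}(a\varepsilon)^{-16}\log p .$$

We have not optimized these exponents.

## 5 Proof Outline of Main Results

Each estimator tests candidate explanations on a few coordinates at a time. The true explanation passes on the event (4), so the task is to exclude false ones. This section proves the lemmas that do so. The Appendix derives the theorems from them.

### 5.1 Rigidity for one line

**Lemma 2 (Maximum principle).** If $B$ is a Laplacian, then $|b_f^\top B^{-1}b_\ell|\le b_\ell^\top B^{-1}b_\ell$ for all pairs $f,\ell$.

*Proof.* Let $b_\ell=e_i-e_j$ and $u=B^{-1}b_\ell$, and set $u_0=0$. The net flow out of every node other than $i$ is nonpositive. This includes node $0$ when $i\ne0$, because the net flows sum to zero. If such a node maximizes $u$, so do all its neighbors. By connectivity, $i$ maximizes $u$. In the same way, $j$ minimizes $u$. □

**Lemma 3 (Rigidity).** Let $Z=(Z_1,Z_2)$ have second-moment matrix $C\succ0$. Let $\lambda=1/(1+x)>0$ with $x\neq0$, let $\mu>0$, and let $|\theta|,|\vartheta|\le1$. Put
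$$M=\begin{pmatrix}\lambda&0\\(\lambda-1)\theta&1\end{pmatrix},\qquad N=\begin{pmatrix}1&(\mu-1)\vartheta\\0&\mu\end{pmatrix}.$$
Suppose that $MCM^\top\approx_{4\gamma}NCN^\top$, where $\gamma\le\min(1,|x|)/100$. Then, for $\sigma=\operatorname{sign}\theta$,
$$1-|\theta|+\|Z_1-\sigma Z_2\|/\|Z_1\|\le70\gamma/|x|.$$

*Proof.* Put $\epsilon=\gamma/|x|$ and $O=C^{-1/2}N^{-1}MC^{1/2}$. Then $OO^\top\approx_{4\gamma}I$, so $\lambda/\mu=\det O\in[e^{-4\gamma},e^{4\gamma}]$. Since $|\lambda-1|=|x|\lambda$, the ratio $r=(\mu-1)/(\lambda-1)$ satisfies $|r-1|\le5\epsilon$. In particular $r>0$. Now
$$M-N=(\lambda-1)\begin{pmatrix}1&-r\vartheta\\ \theta&-r\end{pmatrix},\qquad \det(I-O)=-\frac{(\lambda-1)^2r(1-\theta\vartheta)}{\mu}\le0 .$$
The characteristic polynomial of $O$ is thus nonpositive at $1$. Its roots are real, one is at least $1$, and their product is positive. Both roots are therefore positive, and they lie between the extreme singular values, in $[e^{-2\gamma},e^{2\gamma}]$.

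In a suitable orthonormal basis, $O=\begin{pmatrix}o_1&o_3\\0&o_2\end{pmatrix}$. The off-diagonal entry of $OO^\top$ gives $|o_2o_3|\le e^{4\gamma}-1$. Hence $\|O-I\|_{op}\le7\gamma$.

Because $(M-N)C^{1/2}=NC^{1/2}(O-I)$, every vector $v$ satisfies
$$\|v^\top(M-N)Z\|\le7\gamma\|v^\top NZ\|\le7\gamma e^{2\gamma}\|v^\top MZ\|.$$
Normalize $\|Z_1\|=1$ and put $z=\|Z_2\|$. Taking $v=(1,0)$ and $v=(0,1)$ gives
$$\|Z_1-r\vartheta Z_2\|\le8\epsilon,\qquad \|\theta Z_1-rZ_2\|\le8\epsilon z .$$
The first bound implies $z\ge1-13\epsilon$. The second implies $\|\theta Z_1-Z_2\|\le13\epsilon z$, and so $(1-13\epsilon)z\le|\theta|\le1$. It follows that $z\le1.15$ and $1-|\theta|\le26\epsilon$. Finally,
$$\|Z_1-\sigma Z_2\|\le1-|\theta|+13\epsilon z\le41\epsilon .$$
Adding the last two bounds proves the lemma. □

### 5.2 Supporting results for several lines

**Lemma 4 (Marginal precision).** Let $B,\widetilde B$ be positive definite and differ only on $A\times A$. Let $\Sigma,\widetilde\Sigma$ be the second-moment matrices of $B^{-1}X$ and $\widetilde B^{-1}X$. Let $y$ be supported on $A$.

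(i) If $(\widetilde B-B)y=0$, then $y^\top\widetilde\Sigma_A^{-1}y=y^\top\Sigma_A^{-1}y$.

(ii) Suppose $\widetilde B=B+\Delta_0+\delta bb^\top$, with $\Delta_0$ supported on $A\times A$ and $b\ne0$ supported on $A$. Then $y^\top\widetilde\Sigma_A^{-1}y$ is a polynomial of degree at most two in $\delta$. Its coefficient of $\delta^2$ is at least
$$(b^\top y)^2(b^\top B^{-1}b)^2/(b^\top\Sigma b).$$

*Proof.* With the same $X$, the potentials satisfy $Y=\widetilde Y+B^{-1}(\widetilde B-B)\widetilde Y$. Restriction to $A$ gives $Y_A=T\widetilde Y_A$, where $T=I+(B^{-1})_A(\widetilde B-B)_A$. Hence $\Sigma_A=T\widetilde\Sigma_AT^\top$, the matrix $T$ is invertible, and
$$y^\top\widetilde\Sigma_A^{-1}y=(Ty)^\top\Sigma_A^{-1}(Ty).$$
In case (i), $Ty=y$. In case (ii), $Ty$ is affine in $\delta$ with slope $(b^\top y)u$, where $u=(B^{-1}b)_A$. Cauchy–Schwarz gives $u^\top\Sigma_A^{-1}u\ge(b^\top B^{-1}b)^2/(b^\top\Sigma b)$. □

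**Lemma 5 (Three points).** Let $\mathcal T\subseteq\mathbb R$ be measurable, $\tau\le1/2$ and $\alpha>0$. Suppose that for any three points of $\mathcal T$, some quadratic polynomial with leading coefficient at least $\alpha^2$ maps all three into $[e^{-\tau},e^\tau]$. Then $\mathcal T$ has Lebesgue measure at most $3\sqrt\tau/\alpha$.

*Proof.* Take $t_1<t_2<t_3$ in $\mathcal T$. Comparing the polynomial at $t_2$ with its chord over $[t_1,t_3]$ gives
$$\alpha^2(t_2-t_1)(t_3-t_2)\le e^\tau-e^{-\tau}\le9\tau/4 .$$
So one of the two gaps is at most $h=3\sqrt\tau/(2\alpha)$. Every point of a bounded subset of $\mathcal T$ is therefore within $h$ of that subset's infimum or supremum. Thus $\mathcal T\cap[-L,L]$ has measure at most $2h$ for every $L$. □

Call a node $i$ *$(m,\tau)$-masked* if there is a set $U\subseteq[p]\setminus\{i\}$ with $|U|\le m$ such that
$$\pi_i'(A)\approx_\tau\pi_i(A)\qquad\text{for all }A\supseteq U\cup\{i\}\text{ with }|A|\le4m .$$
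A union bound over the possible sets $U$ would cost a power of $p$. The next lemma avoids it by using the fact that the polynomial in Lemma 5 may depend on the three points.

**Lemma 6 (Central lemma).** Let $m\ge2k$ and $\tau\le1/2$. Suppose Assumption 1 holds, and Assumption 2 holds for sets of size up to $4m$. Then each $i\in S$ is $(m,\tau)$-masked with probability at most $3\sqrt\tau/(a\beta)$.

*Proof.* Choose $\ell\in F$ containing $i$, and condition on the sizes of the other changes. Let $\mathcal T$ be the set of values of $x_\ell$ for which $B_2\succ0$ and $i$ is masked. This set is semialgebraic, hence measurable.

Take three points of $\mathcal T$, with masking sets $U_1,U_2,U_3$, and put
$$A=S\cup U_1\cup U_2\cup U_3 .$$
Then $|A|\le4m$, and $A$ contains each $U_j\cup\{i\}$. So $\pi_i'(A)/\pi_i(A)$ lies in $[e^{-\tau},e^\tau]$ at all three points.

The denominator does not depend on $x_\ell=\delta_\ell R_\ell$. By Lemma 4(ii) with $y=e_i$, the ratio is a quadratic in $x_\ell$ whose leading coefficient is at least
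$$1/\big(\pi_i(A)\|Z_\ell\|^2\big)\ge\beta^2 .$$
Lemma 5 bounds the measure of $\mathcal T$ by $3\sqrt\tau/\beta$. The density bound finishes the proof. □

## 6 Discussion and Future Work

With unknown injections, the potentials from one period carry no information about the network, yet a change between two periods can be located from logarithmically many samples. For Laplacian networks this holds for every single-line change. For several lines it holds outside a small set of change sizes, and Theorem 3 shows that some exceptions are unavoidable.

The proofs of Theorems 1(a) and 4 use the data only through (4), which has two consequences. First, nodes may be unmetered, provided the endpoints of the changed lines are metered. One simply restricts all sets and pairs to metered nodes. Second, the injection law may drift. If both laws satisfy the tail condition and $\Omega'\approx_\nu\Omega$, the results hold with the tolerance increased by $\nu$.

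Several questions remain open. We do not determine which lines changed within a group of changes that share endpoints. Corollary 1 and Proposition 1 differ by a factor of order $k\log p$ for endpoint recovery. We also do not know whether the guarantee of Theorem 4 can be attained in polynomial time without a bound on the condition number.

## A Appendix

### A.1 Proof of Theorem 1

**Part (a).** Since $\det B_2=(1+x)\det B_1$, the number $\lambda=1/(1+x)$ is positive. Couple $Y$ and $Y'$ through the same $X$, which does not affect their second moments. The Sherman–Morrison formula gives
$$Z_g'=Z_g+(\lambda-1)\theta_gZ_\ell\qquad\text{for every pair }g.$$
Here $\theta_\ell=1$, and $|\theta_g|\le1$ by Lemma 2. Therefore $C'_{\ell g}=M(\lambda,\theta_g)C_{\ell g}M(\lambda,\theta_g)^\top$. On the event (4) with $m=4$, the pair $\ell$ explains every other pair, so $\widehat\ell$ exists.

Suppose $f=\widehat\ell\ne\ell$. Then $f$ explains $\ell$. Order the coordinates as $(Z_\ell,Z_f)$. Their second-moment matrix is positive definite, because $b_\ell,b_f$ are linearly independent. Relations (1) and (4) give the hypothesis of Lemma 3 with $\theta=\theta_f$, and that lemma gives the bound.

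**Part (b).** Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. For $0<h\le1$, put
$$B_1=(J+hI)^{-1}=\frac1h\Big(I-\frac J{p+h}\Big),\qquad\Sigma=J+\rho^2I,\qquad X\sim\mathcal N(0,B_1\Sigma B_1).$$
The matrix $B_1$ is a Laplacian. Under hypothesis $i\in[p]$, the line $\ell=\{0,i\}$ gains conductance $x/(1+h)$, so its relative change is $x$.

We first check the separation. For $f=\{0,j\}$ with $b_f=e_j$, we have $\theta_f>0$ and
$$\|Y_i-Y_j\|/\|Y_i\|=\rho\sqrt{2/(1+\rho^2)}\ge\rho .$$
For a pair $f$ avoiding $0$, we have $|\theta_f|\le h/(1+h)\le1/2$. Thus $\operatorname{dist}(\ell,f)\ge\rho$ for all $f\ne\ell$.

The law of $Y$ does not depend on $i$. The law $P_i$ of $Y'$ is that of $T_i^{-1}Y$, where
$$T_i=I+\frac{x}{1+h}(\mathbf 1+he_i)e_i^\top .$$
Let $P_0$ be the law of $T_0^{-1}Y$, where $T_0=I+xJ/p$. Put $v=e_i-\mathbf 1/p$, so that $v^\top\mathbf 1=0$. As $h\to0$, the matrix $T_0T_i^{-1}$ tends to $I-x\mathbf 1v^\top$, which has determinant one. Hence
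$$\mathrm{KL}(P_i\|P_0)\to\tfrac12x^2(\mathbf 1^\top\Sigma^{-1}\mathbf 1)(v^\top\Sigma v)\le\tfrac12x^2\rho^2 .$$
Fix $h$ so small that these divergences are at most $x^2\rho^2$. By Fano's inequality, the average error probability is at least $1-(nx^2\rho^2+\log2)/\log p\ge1/2$. □

### A.2 Proof of Theorem 2

By symmetry, assume $|\psi_\ell(z)|<|\phi_\ell(z)|$ for $z\ne0$. Each balance map is the gradient of a strictly convex, superlinear $C^1$ function, so it is a homeomorphism of $\mathbb R^p$. Couple the networks through the same $X$. Then $Y$ has full support, and $V=Y'-Y$ is a continuous function of $Y$.

Subtracting the balance equations gives
$$\sum_fb_f\big[\psi_f(Z_f')-\psi_f(Z_f)\big]=b_\ell\big[\phi_\ell(Z_\ell)-\psi_\ell(Z_\ell)\big].$$
The left side equals $LV$ for a Laplacian $L$. The weight of each line of the second network is the corresponding difference quotient of $\psi_f$, or $1$ if $Z_f'=Z_f$. The bracket on the right has the sign of $Z_\ell$. So $b_\ell^\top V$ has the sign of $Z_\ell$, and Lemma 2 yields
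$$\big||Z_f'|-|Z_f|\big|\le|b_f^\top V|\le|b_\ell^\top V|=|Z_\ell'|-|Z_\ell| . \tag{6}$$
Taking expectations gives $|D_f|\le D_\ell$.

Suppose $\sigma D_f=D_\ell$ for some $f\ne\ell$ and some sign $\sigma$. By (6), continuity and full support,
$$\sigma(|Z_f'|-|Z_f|)=|b_f^\top V|=|b_\ell^\top V|$$
at every $Y\in\mathbb R^p$. Choose a point with $Z_f=0$ and $Z_\ell>0$. There $b_f^\top V\ne0$, which forces $\sigma=1$. At a suitable nearby point, $Z_f$ and $b_f^\top V$ have opposite signs. At that point $|Z_f'|-|Z_f|<|b_f^\top V|$, a contradiction. Hence $g>0$.

For the last claim, Hoeffding's inequality and a union bound show that all $p(p+1)$ empirical means are within $g/5$ of their expectations with the stated probability. □

### A.3 Proof of Theorem 3

In system I, the second network has unit lines $\{0,2\},\{1,2\},\{1,3\},\{2,4\}$. The first network has additional conductance $1$ on $\{0,1\}$ and $2$ on $\{0,2\}$. System II is obtained by the relabeling $1\leftrightarrow4$, $2\leftrightarrow3$.

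Put $V=(Y_1,Y_2)$ and $\xi=(Y_3-Y_1,Y_4-Y_2)$. In both systems the entries of $\xi$ are drops across lines leading to leaves. They are determined by the injections at those leaves, so the change does not affect them.

Eliminating the leaves in system I gives $V'=QV$, where
$$Q=I+\begin{pmatrix}1&-1\\-1&2\end{pmatrix}^{-1}\begin{pmatrix}1&0\\0&2\end{pmatrix}=\begin{pmatrix}3&2\\1&3\end{pmatrix}.$$
In system II the same calculation gives $V'+\xi=Q^\top(V+\xi)$.

Let $H=(Q-Q^\top)^{-1}(Q^\top-I)$. Take independent vectors $\xi\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,(Q+Q^\top)^{-1})$, and put $V=H\xi+\zeta$. This defines a nondegenerate Gaussian law for $Y$. In each system, use the injections $X=B_1Y$ with that system's $B_1$.

Then $V'=QH\xi+Q\zeta$ in system I, and $V'=QH\xi+Q^\top\zeta$ in system II. Both $Q\zeta$ and $Q^\top\zeta$ have covariance $(Q^{-1}+Q^{-\top})^{-1}$. The two laws of $(V',\xi)$, and hence of $Y'$, agree. □

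### A.4 Proof of Theorem 4

Conditionally on the sizes of the changes, (4) holds with $m=8k$ with probability at least $1-p^{-\eta}$. We work on this event.

**Part (a).** If $i\notin S$, take $U=S$ in (2). By Lemma 4(i), $\pi_i'(A)=\pi_i(A)$ for all $A\supseteq S\cup\{i\}$. Each estimated log ratio is then at most $2\gamma$ in absolute value, so $i\notin\widehat S$.

**Part (b).** If $i\in S\setminus\widehat S$, then $i$ is $(2k,4\gamma)$-masked. By Lemma 6, this has probability at most $\varepsilon_n$. A union bound over $|S|\le2k$ nodes gives the second claim.

**Part (c).** Suppose $\widehat S=S$. Let $i,j\in S$ be distinct and put $y=e_i+e_j$. If $\{i,j\}$ is a changed line that touches no other, then $(B_2-B_1)y=0$. Lemma 4(i) shows that it passes (3).

Now let $\{i,j\}\notin F$, with $\pi_i(S)\ge\pi_j(S)$. Choose $\ell\in F$ containing $i$. Then $|b_\ell^\top y|=1$ and $y^\top\Sigma_S^{-1}y\le4\pi_i(S)$. By Lemma 4(ii), the ratio
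$$y^\top(\Sigma_S')^{-1}y\,\big/\,y^\top\Sigma_S^{-1}y$$
is a quadratic in $x_\ell$ with leading coefficient at least $\beta^2/4$. The pair can pass (3) only if this ratio lies in $[e^{-4\gamma},e^{4\gamma}]$. By Lemma 5 and Assumption 1, that has probability at most $2\varepsilon_n$.

There are at most $2k^2-k$ pairs. Adding the bound from part (b) gives total failure probability at most $p^{-\eta}+4k^2\varepsilon_n$. □

### A.5 Proof of Proposition 1

Take $k$ independent two-node blocks, and give all remaining nodes independent, unchanged potentials. In each block, let
$$\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad B_1^{-1}=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad X\sim\mathcal N(0,B_1\Sigma B_1),$$
and let $B_2=B_1+xe_1e_1^\top$. The values of $x$ in different blocks are independent and uniform on $[0,a]$. Both assumptions hold, with $\beta^2=3/4$.

Since $B_1^{-1}e_1=2\Sigma e_2$, the identity in the proof of Lemma 4 gives
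$$(\Sigma')^{-1}=\Sigma^{-1}+2x(e_1e_2^\top+e_2e_1^\top)+4x^2e_1e_1^\top .$$
Fix all the sizes, and exchange the two nodes of one block. This gives another instance with the same $\Sigma$, in which the original endpoint is not in $S$. Only the last term in the display changes. For $x\le1$, the divergence between the two data distributions is therefore at most $Cnx^4$.

If $x\le c_0n^{-1/4}$ for a small absolute constant $c_0$, Pinsker's inequality bounds the total variation distance by $0.4$. The estimator reports the original endpoint with probability at most $0.1$ in the exchanged instance. It thus misses that endpoint with probability at least $1/2$ in the original instance.

A given block has $x\le c_0n^{-1/4}$ with probability $q=\min(1,c_0n^{-1/4}/a)$. Some block has this property with probability $1-(1-q)^k\ge\frac12\min(1,kq)$. Both claims follow. □

### A.6 Proof of Theorem 5

Constants in this proof depend only on $\kappa$ and $K$. The eigenvalues of $\Sigma,\Sigma'$ lie in $[\kappa^{-3},\kappa^3]$. By (5), Assumption 2 holds for sets of every size, with $\beta\ge c$. Put
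$$\tau=c_1(a\varepsilon/k)^2,\qquad m=\lceil C_1k/\tau^2\rceil,\qquad\tau_1=c_2\tau/m,$$
where $c_1,c_2$ are small and $C_1$ is large. The sample size ensures $\gamma:=\gamma_{m+1}\le c_3\tau_1$, with $c_3$ as small as needed. We work on the event (4) for sets of size $m+1$.

**Screening.** Let $W$ consist of the nodes $i$ for which some $j\in[p]$, possibly $j=i$, satisfies
$$\big|\log\big(\widehat\pi_i'(\{i,j\})/\widehat\pi_i(\{i,j\})\big)\big|>2\tau .$$

We first show that $|W|\le m$. Let $E=\Sigma'-\Sigma$. Since $B_2^{-1}-B_1^{-1}$ has rank at most $k$, the matrix $E$ has rank at most $2k$, and so $\|E\|_F^2\le Ck$. We have $1/\pi_i(\{i\})=\Sigma_{ii}$, and $1/\pi_i(\{i,j\})=\Sigma_{ii}-\Sigma_{ij}^2/\Sigma_{jj}$ for $j\ne i$. Every $i\in W$ therefore satisfies
$$\tau\le C\max_j\big(|E_{ii}|+|E_{ij}|+|\Sigma_{ij}||E_{jj}|\big).$$
Square this bound and sum over $i$, using $\sum_i\Sigma_{ij}^2\le C$. The result is $\tau^2|W|\le C\|E\|_F^2\le Ck$, as required.

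Next, let $i\in S$ lie on $\ell\in F$, and put $A=\ell\setminus\{0\}$. Condition on the sizes of the other changes. Apply Lemma 4(ii), taking as base matrix the value of $B_2$ at any one admissible value of $x_\ell$. It shows that $\pi_i'(A)/\pi_i(A)$ is a quadratic in $x_\ell$ with leading coefficient at least $c$. If $i\notin W$, this ratio lies in $[e^{-3\tau},e^{3\tau}]$. By Lemma 5 and a union bound, $S\subseteq W$ except with probability $Ck\sqrt\tau/a$.

**Pruning.** Assume $S\subseteq W$. For each $i\in W$, put $U=W\setminus\{i\}$, and form the Schur complements of $\widehat\Sigma$ and $\widehat\Sigma'$ that eliminate $U$. Place $i$ in $\widehat S$ if some entry of their difference exceeds $\tau_1$ in absolute value. Each entry depends on at most $m+1$ nodes, so it is estimated to within $C\gamma\le\tau_1/4$.

If $i\notin S$, then $U\supseteq S$. Lemma 4(i) with $A=[p]$ shows that $\Sigma^{-1}$ and $(\Sigma')^{-1}$ agree on $U^c\times U^c$. The population Schur complements are the inverses of these blocks, so they agree. Thus $i$ is discarded.

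If $i\in S$ is discarded, the population Schur complements differ by at most $2\tau_1$ in each entry. Let $A\supseteq U\cup\{i\}$ with $|A|\le4m$. Their restrictions to $A\setminus U$ differ by at most $8m\tau_1=8c_2\tau$ in operator norm, and they have eigenvalues at least $\kappa^{-3}$. For small $c_2$ they are therefore related by $\approx_\tau$. The $(i,i)$ entries of their inverses are $\pi_i(A)$ and $\pi_i'(A)$. Hence $i$ is $(m,\tau)$-masked. By Lemma 6, this happens for some $i\in S$ with probability at most $Ck\sqrt\tau/a$.

**Pairing.** Apply (3) to $\widehat S$. The argument for Theorem 4(c) adds failure probability at most $Ck^2\sqrt\gamma/a$. Since $\gamma\le\tau^2$, the total failure probability is at most
$$p^{-\eta}+Ck\sqrt\tau/a+Ck^2\tau/a\le p^{-\eta}+\varepsilon$$
for small $c_1$.

The requirement $\gamma_{m+1}\le c_3\tau_1$ holds once $n\ge C\eta m^3\tau^{-2}\log p$, which is the stated bound. The algorithm forms two sample second-moment matrices, performs $O(p^2)$ scalar tests, and computes $O(p)$ Schur complements and inverses. It therefore runs in polynomial time. □
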